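# Nonconvex ADMM With Geometric Penalties Is a Constant-Factor Approximation Algorithm for Schatten-$p$ Least Squares With Dictionaries or Block Masks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The alternating direction method of multipliers (ADMM) for nonconvex low-rank recovery is usually run with a penalty that starts small and grows geometrically. For arbitrary data, existing theory yields at best a critical point. This article compares the output with the global minimum. For a Schatten-$p$ regularizer and a squared loss, ADMM started from zero with a sufficiently small penalty comes within a constant factor of the global minimum, for every data matrix, every dictionary, and every growth factor $\alpha>1$. The factor depends only on $p$ and $\alpha$. For a mask, it also depends polynomially on the number of distinct column patterns. A dimension-free guarantee also holds for ADMM with two dual variables and a columnwise $L_{2,q}$ loss, $q\le1$. There the loss weight must grow with the penalty, $\alpha$ must satisfy an explicit bound, and the factor also depends on $q$, the ratio of the two weights, and the extreme nonzero singular values of the dictionary. For the squared loss, we characterize the concave regularizers that admit a constant factor. The minimax concave penalty (MCP) and the smoothly clipped absolute deviation (SCAD) do not: their factor is at least logarithmic, but subpolynomial, in the dynamic range. The constants are large, and entrywise robust losses are not covered.**

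***Index Terms*—Approximation guarantee, continuation, low-rank matrix recovery, nonconvex ADMM, Schatten-$p$ quasi-norm.**

## I. Introduction

Low-rank models for inpainting and subspace clustering often replace the rank by a concave function of the singular values. We consider two cases of the framework of Zhang *et al.* [1]:

$$J(Z)=F(Z)+\frac\gamma2\|\mathcal A(Z)-D\|_F^2, \tag{1}$$

$$J_\gamma(Z,E)=F(Z)+G(E)+\frac\gamma2\|\mathcal A(Z)+E-D\|_F^2. \tag{2}$$

Here $F(Z)=\sum_i f(\sigma_i(Z))$ and $G(E)=\sum_j g(\|E_{:,j}\|)$. The case $\gamma=\infty$ of (2) stands for the constraint $\mathcal A(Z)+E=D$.

Zhang *et al.* apply ADMM with two dual variables and prove convergence to a critical point. They multiply a small initial penalty by $\alpha>1$ at each step, and they report that $\alpha$ trades speed against quality. How far the output can be from the global minimum is left open. Criticality says little about this. For $f(x)=x^p$ with $p<1$, the zero matrix is a local minimizer of (1) whatever the data.

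Earlier work falls into two groups.

1) *Convergence for arbitrary data.* With a sufficiently large penalty, nonconvex ADMM reaches critical points under general assumptions [1]–[5]. For convex robust principal component analysis, Lin *et al.* [6] prove optimality when the reciprocals of the penalties have an infinite sum, which excludes geometric growth. For weighted nuclear norms, Gu *et al.* [7] show that growing penalties make the steps and residuals vanish.

2) *Comparison with the truth or the optimum.* Recovery theorems assume incoherence together with sparse errors or random sampling [8]–[10], or restricted strong convexity [11], [12]. Problem (1) has a closed-form solution when $\mathcal A$ is the identity [13], and when $F$ is the rank and $\mathcal A$ is a dictionary [14]. Approximation schemes are known for rank-constrained robust subspace fitting [15] and for masks with few distinct columns [16]. They use special algorithms whose time is exponential in the rank.

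To our knowledge, no dimension-free comparison with the global minimum was known for nonconvex ADMM on arbitrary data. Table I summarizes the situation.

**TABLE I. Guarantees for nonconvex low-rank recovery**

| Method | Data | Conclusion |
|---|---|---|
| ADMM, large penalty [1]–[5] | arbitrary | critical point |
| ADMM, growing penalty [7] | arbitrary | vanishing residuals |
| Thresholding and gradient methods [8]–[12] | statistical or incoherence model | recovery |
| ADMM, geometric penalty (Theorems 1 and 2) | arbitrary | constant factor of the global minimum |

### A. Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Projectors are orthogonal. The letter $C$ denotes a constant that may change from line to line. It depends only on the parameters named in the statement being proved, and $C_m$ may also depend on $m$.

### B. Contributions

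1) For a Schatten-$p$ regularizer and the squared loss, ADMM with a small initial penalty has a constant approximation factor (Theorem 1). The factor is independent of the dimensions, the rank, the data, and the conditioning of the dictionary. Masks with a bounded number of rectangular holes are included.

2) For columnwise robust losses, the two-dual-variable iteration of [1] has a dimension-free factor when $\gamma$ grows with the penalty and $\alpha$ satisfies (8) (Theorem 2).

3) For the squared loss, the growth condition imposed on $f$ is necessary. Further examples show that the small initial penalty is needed, and that the factors must depend on $\alpha$, on the number of column patterns and, in the robust case, on the dictionary (Theorem 3).

*Outline:* Section II gives the assumptions and the algorithm. Section III states the guarantees, and Section IV gives worst-case examples. Section V concludes. All proofs are in the Appendix.

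## II. Problem Formulation

We make two standing assumptions.

**A1:** The functions $f,g:[0,\infty)\to[0,\infty)$ are concave, nondecreasing, not identically zero, and vanish at zero.

**A2:** The columns are partitioned into $s$ groups, and $\mathcal A(Z)_{:,j}=A_iZ_{:,j}$ for every $j$ in group $i$, where $A_1,\dots,A_s$ are matrices.

A dictionary has $s=1$. For a mask, $s$ is the number of distinct column patterns, so $h$ rectangular holes give $s\le 2h+1$. We call a vector $v$ *pure* if it is supported in one group $i$. Then $\mathcal A(Z)v=A_iZv$.

Let $\mu_k=\mu_0\alpha^k$, and let $P_k,P'_k$ be the two multipliers divided by $\mu_k$. With $T_k=Z_k+P_k$ and $T'_k=E_k+P'_k$, the iteration of [1] reads

$$X_{k+1}=\operatorname{prox}_{F/\mu_k}(T_k),\qquad Y_{k+1}=\operatorname{prox}_{G/\mu_k}(T'_k), \tag{3}$$

$$Z_{k+1}=\arg\min_Z\ \mu_k\|Z-X_{k+1}+P_k\|_F^2+\gamma_k\|\mathcal A(Z)+E_k-D\|_F^2, \tag{4}$$

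$$E_{k+1}=\arg\min_E\ \mu_k\|E-Y_{k+1}+P'_k\|_F^2+\gamma_k\|\mathcal A(Z_{k+1})+E-D\|_F^2, \tag{5}$$

$$\alpha P_{k+1}=P_k+Z_{k+1}-X_{k+1},\qquad \alpha P'_{k+1}=P'_k+E_{k+1}-Y_{k+1}. \tag{6}$$

The maps in (3) apply the scalar proximal map to singular values and to column norms, respectively. This gives global minimizers of the subproblems [1], [13]. Scalar ties are broken by any fixed rule.

**Algorithm 1.** Start all variables at zero and use one of two modes.

- *Mode S, for (1).* Keep $E=Y=P'=0$ and $\gamma_k=\gamma$. Update $X,Z,P$ only.
- *Mode R, for (2).* Perform all updates, with $\gamma_k=c\mu_k$ for a fixed $c>0$. This is the continuation used in the experiments of [1], without the caps.

Define the threshold of $f$ and the associated quantities by

$$\tau(\mu)=\inf_{x>0}\Big\{\frac{f(x)}{\mu x}+\frac x2\Big\},\qquad \tau_k=\tau(\mu_k),\qquad \theta_k=\mu_k\tau_k^2 .$$

Define $\tau'_k,\theta'_k$ in the same way from $g$. The guarantees use the following conditions.

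**A3:** There are $p\in(0,1]$ and $K\ge1$ such that

$$f(tx)\le Kt^pf(x)\qquad(0<t\le1) \tag{7}$$

for $0<x\le\tau_0$. In Mode R, $g$ satisfies the same inequality for $0<x\le\tau'_0$.

**A4 (Mode R only):** The nonzero singular values of all $A_i$ lie in $[\sigma_-,\sigma_+]$, and

$$\alpha-1<\min\Big\{c,\ \frac1c,\ c\sigma_-^2,\ \frac1{c\sigma_+^2}\Big\}. \tag{8}$$

Every power $\lambda x^q$ with $p\le q\le1$ satisfies (7) for all $x$ with $K=1$. For a mask or the identity, and $c=1$, condition (8) says $\alpha<2$.

*Proposition 1:* Under A1, the following statements hold, and likewise for $g$.

1) Let $x$ minimize $f(x)+\frac\mu2(x-\sigma)^2$ over $x\ge0$, where $\sigma\ge0$. Then $0\le\sigma-x\le\tau(\mu)$. Moreover, $x=0$ if $\sigma<\tau(\mu)$.

2) The function $\mu\tau(\mu)$ is nondecreasing and $\sqrt\mu\,\tau(\mu)$ is nonincreasing. In particular, $\tau$ is a decreasing bijection of $(0,\infty)$, and $\alpha^{-1}\tau_k\le\tau_{k+1}\le\alpha^{-1/2}\tau_k$.

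3) We have $\mu x^2\le2f(x)$ for $0\le x\le\tau(\mu)$, and $f(\tau(\mu))\le\mu\tau(\mu)^2$.

4) Under A3, put $\beta=\alpha^{p/2}$. For $k\ge l$ and $0\le x\le\tau_0$,

$$\theta_k\le2K\beta^{-(k-l)}\theta_l,\qquad \sum_{k\ge0}\min(\theta_k,\mu_kx^2)\le C(\alpha,p)Kf(x). \tag{9}$$

The sum in (9) is a discrete $K$-functional, as in real interpolation [17].

Put $R_k=T_k-X_{k+1}$ and $R'_k=T'_k-Y_{k+1}$. We measure the size of a matrix at step $k$ by the capped counts

$$\nu_k(T)=\sum_i\min\Big(1,\frac{\sigma_i(T)^2}{\tau_k^2}\Big),\qquad \nu'_k(T)=\sum_j\min\Big(1,\frac{\|T_{:,j}\|^2}{\tau_k'^2}\Big).$$

Set $a_k=\nu_k(T_k)$ and $a'_k=\nu'_k(T'_k)$.

*Proposition 2:* For every vector $v$, both $\|X_{k+1}v\|$ and $\|R_kv\|$ are at most $\|T_kv\|$. Furthermore,

$$\|R_k\|\le\tau_k,\quad \operatorname{rank}X_{k+1}\le a_k,\quad \mu_k\|R_k\|_F^2\le\theta_ka_k,\quad \mu_k\|R'_k\|_F^2\le\theta'_ka'_k .$$

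For every projector $\Pi$,

$$a_k\le\dim\ker\Pi+\|T_k\Pi\|_F^2/\tau_k^2. \tag{10}$$

## III. Main Approximation Results

The proof has three parts.

1) The augmented Lagrangian reduces the problem to bounding $\sum_k\theta_ka_k$ and, in Mode R, $\sum_k\theta'_ka'_k$ (Lemma 1).

2) On vectors annihilated by all low-rank iterates older than $m$ steps, the data control the iteration (Lemmas 3 and 4). No continuity of the proximal map is needed.

3) The old iterates are charged by their ranks. Since $\theta_k$ decays geometrically, a large fixed delay $m$ makes this charge a small fraction of the sum being bounded (Lemma 2).

Put $W_k=D-\mathcal A(Z_k)-E_k$. The augmented Lagrangian at step $k$ is

$$\begin{aligned}\mathcal L_k={}&F(X_k)+G(Y_k)+\tfrac{\gamma_k}2\|W_k\|_F^2+\mu_k\langle P_k,Z_k-X_k\rangle+\mu_k\langle P'_k,E_k-Y_k\rangle\\&+\tfrac{\mu_k}2\big(\|Z_k-X_k\|_F^2+\|E_k-Y_k\|_F^2\big).\end{aligned}$$

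The next lemma is the usual accounting for increasing penalties; see [6].

*Lemma 1:* In both modes,

$$\mathcal L_{k+1}\le\mathcal L_k+\tfrac{1+\alpha}2\mu_k\big(\|\alpha P_{k+1}-P_k\|_F^2+\|\alpha P'_{k+1}-P'_k\|_F^2\big)+\tfrac{\gamma_{k+1}-\gamma_k}2\|W_{k+1}\|_F^2 .$$

*Lemma 2:* Assume A1 and A3, and let $m$ be an integer with $s\beta^{1-m}/(\beta-1)\le1/2$. Suppose that $a_k\le s\sum_{l\le k-m}a_l+\delta_k$ for $0\le k\le N$, where $\delta_k\ge0$. Then

$$\sum_{k\le N}\theta_ka_k\le4K\sum_{k\le N}\theta_k\delta_k .$$

### A. Squared Loss

Let $Z^\circ$ minimize $\|\mathcal A(Z)-D\|_F$. Put $\mathcal H=\gamma\mathcal A^*\mathcal A$ and $\mathcal M_k=\mathcal H(\mu_kI+\mathcal H)^{-1}$.

*Lemma 3:* In Mode S, let $m\ge1$, and let $v$ be pure with $X_{l+1}v=0$ for all $0\le l\le k-m$. Then

$$\|T_kv\|\le C(\alpha)(4\alpha)^m\|\mathcal M_k(Z^\circ)v\| .$$

**Theorem 1 (Approximation Property for the Squared Loss):** Assume A1–A3 and run Mode S with any $\alpha>1$. For every $\bar Z$ with $\|\bar Z\|\le\tau_0$, and every $k\ge1$ with $\mu_k\ge\gamma\|\mathcal A\|^2$,

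$$J(X_k)\le C K^2J(\bar Z). \tag{11}$$

The constant $C$ depends only on $\alpha,p,s$, and is at most polynomial in $s$ for fixed $\alpha,p$. The sequence $X_k$ converges at rate $O(\alpha^{-k/2})$, and its limit $X_\infty$ also satisfies (11).

*Remark 1:* For $f(x)=\lambda x^p$, a global minimizer exists and has norm at most $(J(0)/\lambda)^{1/p}$. Choose $\mu_0$ so that $\tau_0$ reaches this value. Then $J(X_k)\le C\min J$ after $\max\{1,\lceil\log_\alpha(\gamma\|\mathcal A\|^2/\mu_0)\rceil\}$ iterations. The dictionary may be singular or arbitrarily ill-conditioned.

*Remark 2:* Bound (11) persists if the penalty is frozen at some $\mu_k\ge2\gamma\|\mathcal A\|^2$ with $k\ge1$. Thus, whenever the standard theory gives convergence of the capped iteration to a critical point, that point also satisfies (11).

### B. Columnwise Robust Loss

Put $U_k=D-\mathcal A(Z_{k+1})-E_k$ for $k\ge0$, and $U_k=0$ for $k<0$. Let $D_\perp$ be the component of $D$ orthogonal to the range of $\mathcal A$.

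*Lemma 4:* In Mode R under A4, there are $C$ and $\eta\in(0,1/\alpha)$, depending only on $\alpha,c,\sigma_\pm$, such that the following hold for every pure $v$.

1) If $X_lv=0$ for all $l\le k$, then
$$\|Z_kv\|+\|P_kv\|+\|W_kv\|+\|U_{k-1}v\|\le C\Big(\eta^k\|Dv\|+\sum_{l<k}\eta^{k-l}\|R'_lv\|\Big).$$

2) If $Y_lv=0$ for all $l\le k$, then
$$\|T'_kv\|\le C\big(\eta^k\|Dv\|+\tau_k\|v\|+\|D_\perp v\|\big).$$

3) If both hypotheses hold, then
$$\|Z_kv\|+\|P_kv\|+\|E_kv\|+\|P'_kv\|\le C\|Dv\|.$$

Part 1 needs only $\alpha-1<\min\{c,1/(c\sigma_+^2)\}$, and its constants can be chosen independently of $\sigma_-$.

**Theorem 2 (Approximation Property With Two Dual Variables):** Assume A1–A4 and run Mode R. Let $\|\bar Z\|\le\tau_0$ and $\max_j\|\bar E_{:,j}\|\le\tau'_0$. Then, for every $N\ge0$,

$$J_{\gamma_N}(X_{N+1},Y_{N+1})\le C\,J_{\gamma_N}(\bar Z,\bar E), \tag{12}$$

where $C$ depends only on $\alpha,c,\sigma_\pm,s,p,K$. If moreover $\mathcal A(\bar Z)+\bar E=D$, then $(X_k,Y_k)$ converges at rate $O(\alpha^{-k/2})$ to a pair satisfying

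$$\mathcal A(X_\infty)+Y_\infty=D,\qquad F(X_\infty)+G(Y_\infty)\le C\big(F(\bar Z)+G(\bar E)\big).$$

*Remark 3:* Consider minimizing $\lambda\|Z\|_{S_p}^p+\|E\|_{2,q}^q$ subject to $Z+E=D$, with $0<p,q\le1$. Take $c=1$, $1<\alpha<2$, and $\mu_0$ sufficiently small. Theorem 2 gives a feasible point within a factor $C(\alpha,p,q)$ of the global minimum, for every $D$ and $\lambda>0$. Neither incoherence nor a bound on the number of outliers is required. The limit is not claimed to be a critical point.

## IV. Worst-Case Examples

**Theorem 3:** Assume A1. In parts 1–4, Algorithm 1 runs in Mode S with $\gamma=1$.

1) *Regularizer.* For every $x>0$ and integer $L\ge1$, there is an instance with a dictionary of condition number $2^{L-1}$ on which, for every $\mu_0$, all $X_k$ vanish. Some $\bar Z$ with $\|\bar Z\|\le2^Lx$ satisfies
$$J(0)\ge \frac{L}{C(\alpha)}\,\frac{f(x)}{f(2^Lx)}\,J(\bar Z).$$

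2) *Growth factor.* For every $f$ and $\alpha\ge200$, there is a scalar instance with $J(X_\infty)\ge(\alpha/144)J(0)>0$ for arbitrarily small values of $\mu_0$.

In the remaining parts, $f(x)=g(x)=x^p$ with $0<p<1$, and the parameters $p,\alpha,c$ are fixed.

3) *Initial penalty.* For each $\kappa\ge1$, there is an instance with a dictionary of condition number $\kappa$ on which every start $\mu_0\ge\|\mathcal A\|^2$ returns a local minimizer of value $\Omega(\kappa^{2(1-p)})\min J$.

4) *Mask.* There are masks with $s$ column patterns, and data, for which $J(X_k)=\Omega(s^{1-p})\min J$ for all $k$ and $\mu_0$.

5) *Robust mode.* Let $\alpha-1<\min(c,1/c)$. There are instances with scalar dictionaries $\sigma\to0$ on which Mode R, for all small $\mu_0$, converges to a feasible point of value $\Omega(\sigma^{-2(1-p)})$ times the constrained minimum.

*Corollary 1:* Fix $\alpha>1$ and $f$ satisfying A1. The following are equivalent for Mode S.

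1) There is a constant $C$ such that, for every dictionary and data matrix,
$$\limsup_{\mu_0\to0}\ \limsup_{k\to\infty}J(X_k)\le C\inf J .$$

2) Inequality (7) holds for all $x>0$, for some $p\in(0,1]$ and $K\ge1$.

*Remark 4:* This separates the three regularizers used in [1]. Schatten-$p$ satisfies the condition, whereas MCP and SCAD are eventually constant and fail it.

To quantify the failure, fix their shape parameter, let $\lambda$ be their slope at zero, and put $\Delta=\tau_0/\lambda\ge1$. Since $f(x)$ is comparable to $\lambda\min(x,\lambda)$, A3 holds for every $p\in(0,1]$ with $K=O(\Delta^p)$. By Theorem 1, their factor against matrices of norm at most $\tau_0$ is $\Delta^{o(1)}$ as $\Delta\to\infty$, for fixed $\alpha$ and $s$. By Theorem 3, part 1, it is $\Omega(\log\Delta)$.

## V. Conclusion

For Schatten-$p$ least squares with a dictionary or a mask having boundedly many column patterns, geometric continuation from a small penalty gives ADMM a constant approximation factor on arbitrary data. Under (8), the same holds for the two-dual-variable iteration with a columnwise power loss.

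The constants in the proofs are large and deteriorate as $p\to0$ or $\alpha\to1$, so the results are qualitative. Their optimal values remain open. Entrywise robust losses are outside the analysis, and the bound is not dimension-free for masks with many column patterns, such as text masks.

## Appendix

### A. Preliminary Results

*Proof of Proposition 1:* Put $\phi(x)=f(x)/(\mu x)+x/2$. Its infimum $\tau$ is positive because $f(x)\ge f(1)\min(x,1)$.

1) The scalar objective at $x>0$ exceeds its value at zero by $\mu x(\phi(x)-\sigma)$. Hence the minimizer is zero if $\sigma<\tau$. Monotonicity of $f$ gives $x\le\sigma$. Comparing $x$ with $x+y$ and using $f(x+y)\le f(x)+f(y)$ gives $\sigma-x\le\phi(y)$ for every $y>0$.

2) Both monotonicity claims follow from
$$\mu\tau=\inf_{x>0}\Big\{\frac{f(x)}x+\frac{\mu x}2\Big\},\qquad \sqrt\mu\,\tau=\inf_{y>0}\Big\{\frac{f(y/\sqrt\mu)}y+\frac y2\Big\}.$$
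They imply the remaining claims.

3) For $0<x\le\tau$, the inequality $x\le\phi(x)$ gives $\mu x^2\le2f(x)$. Next, $f(x)\ge f(\tau)\min(1,x/\tau)$ implies
$$\tau\ge\min\big\{f(\tau)/(\mu\tau),\ \sqrt{2f(\tau)/\mu}\big\}.$$
In either case $f(\tau)\le\mu\tau^2$.

4) Parts 2 and 3 and (7) give $\theta_k\le2f(\tau_k)\le2K\beta^{-(k-l)}\theta_l$. In the sum, the terms with $\tau_k\ge x$ form an increasing geometric progression whose last term is at most $2f(x)$. The other terms are at most $2K(\tau_k/x)^pf(x)$, and these bounds decrease geometrically. ∎

*Proof of Proposition 2:* By Proposition 1, $X_{k+1}=QT_k$ and $R_k=(I-Q)T_k$ for some $0\preceq Q\preceq I$. A singular value $\sigma$ leaves a residual of at most $\min(\sigma,\tau_k)$, and it survives only if $\sigma\ge\tau_k$. The same applies to column norms. Finally, the Eckart–Young theorem gives $\sum_{i>\dim\ker\Pi}\sigma_i(T_k)^2\le\|T_k\Pi\|_F^2$, which proves (10). ∎

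*Proof of Lemma 1:* The primal updates do not increase the Lagrangian. Put $\Gamma=\|Z_{k+1}-X_{k+1}\|_F^2+\|E_{k+1}-Y_{k+1}\|_F^2$. The multiplier updates add $\mu_k\Gamma$, and the change of $\mu$ adds $(\alpha-1)\mu_k\Gamma/2$. The change of $\gamma$ adds the last term. Now use (6). ∎

*Proof of Lemma 2:* Let $\hat\theta_k=\sup_{j\ge k}\beta^{j-k}\theta_j$. By (9), $\theta_k\le\hat\theta_k\le2K\theta_k$. Also $\hat\theta_k\le\beta^{-(k-l)}\hat\theta_l$ for $k\ge l$. Hence

$$\sum_{k\le N}\hat\theta_ka_k\le\frac{s\beta^{1-m}}{\beta-1}\sum_{l\le N}\hat\theta_la_l+2K\sum_{k\le N}\theta_k\delta_k .$$

Move the first term on the right to the left. ∎

### B. Squared Loss

*Proof of Lemma 3:* Let $H=\gamma A_i^TA_i$ for the group of $v$, and put $M_l=H(\mu_lI+H)^{-1}$. Write $z_l,p_l,x_l,z^\circ$ for $Z_lv,P_lv,X_lv,Z^\circ v$. Equations (4) and (6) give

$$z_{l+1}=(I-M_l)(x_{l+1}-p_l)+M_lz^\circ,\qquad \alpha p_{l+1}=M_l(p_l-x_{l+1}+z^\circ). \tag{13}$$

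Work in an eigenbasis of $H$. The matrices $M_l$ are then diagonal, with $0\le M_l\le I$ and $M_l\le\alpha M_{l+1}$.

Put $k_0=\max(k-m+1,0)$. For $l<k_0$ we have $x_{l+1}=0$. Induction gives, coordinatewise, $|p_l|\le|z^\circ|/(\alpha-1)$, and therefore $|p_{l+1}|\le M_l|z^\circ|/(\alpha-1)$. Consequently, $\omega_l=\|z_l\|+\|p_l\|$ satisfies

$$\omega_{k_0}\le C(\alpha)\|M_{k_0}z^\circ\| .$$

In the remaining steps, $\|x_{l+1}\|\le\omega_l$ by Proposition 2. Thus (13) gives $\omega_{l+1}\le4\omega_l+2\|M_lz^\circ\|$. There are fewer than $m$ such steps, and $\|M_lz^\circ\|\le\alpha^{k-l}\|M_kz^\circ\|$. The claim follows from $\|T_kv\|\le\omega_k$. ∎

*Proof of Theorem 1:* Let $\ell$ be the quadratic term of (1), and put $V=Z^\circ-\bar Z$. Then $\langle V,\mathcal HV\rangle\le2\ell(\bar Z)$.

*Step 1: The counts.* Take the least $m$ allowed in Lemma 2. Fix $k$, and collect the rows of $X_{l+1}$ for $l\le k-m$, together with the right singular vectors of $\bar Z$ whose singular values exceed $\tau_k$. Let $\ker\Pi$ be spanned by the restrictions of these vectors to each of the $s$ groups. Then

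$$\dim\ker\Pi\le s\sum_{l\le k-m}a_l+s\nu_k(\bar Z),\qquad \|\bar Z\Pi\|_F^2\le\tau_k^2\nu_k(\bar Z). \tag{14}$$

The range of $\Pi$ has an orthonormal basis of pure vectors. Summing the squared bound of Lemma 3 over this basis gives

$$\|T_k\Pi\|_F^2\le C\big(\|\bar Z\Pi\|_F^2+\|\mathcal M_kV\|_F^2\big).$$

By (10),

$$a_k\le s\sum_{l\le k-m}a_l+C\big(\nu_k(\bar Z)+\|\mathcal M_kV\|_F^2/\tau_k^2\big).$$

For each eigenvalue $h>0$ of $\mathcal H$,

$$\sum_k\frac{\mu_kh^2}{(\mu_k+h)^2}\le h\sum_k\min\Big(\frac{\mu_k}h,\frac h{\mu_k}\Big)\le\frac{2\alpha}{\alpha-1}h .$$

Thus $\sum_k\mu_k\|\mathcal M_kV\|_F^2\le C\ell(\bar Z)$. Also $\sum_k\theta_k\nu_k(\bar Z)\le CKF(\bar Z)$ by (9). Lemma 2 now yields

$$\sum_k\mu_k\|R_k\|_F^2\le\sum_k\theta_ka_k\le CK^2J(\bar Z). \tag{15}$$

*Step 2: The multipliers.* Put $\Lambda_k=\mu_kP_k$ and $V_k=Z^\circ-Z_k$. The optimality condition of (4) gives

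$$\Lambda_{k+1}=\mathcal HV_{k+1},\qquad (I+\mathcal H/\mu_k)V_{k+1}=V_k+R_k .$$

For $b>0$ we have $(x+y)^2/(1+b)\le x^2+y^2/b$. Apply this with $b=h/\mu_k$ in each eigendirection of $\mathcal H$ with $h>0$. It gives

$$\langle V_{k+1},\mathcal HV_{k+1}\rangle+\frac{\|\Lambda_{k+1}\|_F^2}{\mu_k}\le\langle V_k,\mathcal HV_k\rangle+\mu_k\|R_k\|_F^2. \tag{16}$$

At the first step, $X_1=0$ and $\Lambda_1=\mu_0Z_1$. By (4) and Proposition 1, part 3,

$$\ell(Z_1)+\tfrac{\mu_0}2\|Z_1\|_F^2\le\ell(\bar Z)+\tfrac{\mu_0}2\|\bar Z\|_F^2\le J(\bar Z).$$

Hence $\mathcal L_1$, $\langle V_1,\mathcal HV_1\rangle$, and $\|\Lambda_1\|_F^2/\mu_0$ are all at most $CJ(\bar Z)$. Summing (16) over $k\ge1$ and using (15), we obtain

$$\sum_k\mu_k\|P_k\|_F^2\le CK^2J(\bar Z). \tag{17}$$

*Step 3: The objective.* Lemma 1 and (17) give $\mathcal L_k\le CK^2J(\bar Z)$ for all $k\ge1$. Since $\Lambda_k=-\nabla\ell(Z_k)$, expanding $\ell$ at $Z_k$ shows that $J(X_k)\le\mathcal L_k$ whenever $\mu_k\ge\|\mathcal H\|$. This proves (11). The constant is polynomial in $s$ because $m=O(1+\log s)$.

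By (15) and (17), both $Z_{k+1}-Z_k=\alpha P_{k+1}-R_k$ and $Z_{k+1}-X_{k+1}$ are $O(\alpha^{-k/2})$. So $X_k$ converges at this rate. Lower semicontinuity of $F$ extends (11) to the limit.

For Remark 2, consider a step with a frozen penalty $\mu\ge2\|\mathcal H\|$. The $Z$ update lowers the Lagrangian by at least $\frac\mu2\|Z_{k+1}-Z_k\|_F^2$. The multiplier update raises it by $\|\mathcal H(Z_{k+1}-Z_k)\|_F^2/\mu$, which is no larger. Thus the bound on $\mathcal L_k$ persists. ∎

### C. Columnwise Robust Loss

The optimality conditions of (4) and (5), together with (6), give

$$\alpha P_{k+1}=c\mathcal A^*U_k,\qquad \alpha P'_{k+1}=cW_{k+1},\qquad Z_{k+1}=Z_k-R_k+\alpha P_{k+1}, \tag{18}$$

$$(I+c\mathcal A\mathcal A^*)U_k=W_k+\mathcal AR_k,\qquad (1+c)W_{k+1}=U_k+R'_k. \tag{19}$$

*Proof of Lemma 4:* Let $A$ be the matrix of the group of $v$. Put $u_l=U_lv$ and $d=Dv$. Put $w_l=W_lv$ for $l\ge1$, and $w_l=0$ for $l\le0$.

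By (6) and (18), the hypothesis of part 1 gives, for $l\le k$,

$$Z_lv=cA^T(u_{l-1}-u_{l-2}/\alpha),\qquad T_lv=cA^T\big((1+1/\alpha)u_{l-1}-u_{l-2}/\alpha\big). \tag{20}$$

The hypothesis of part 2 gives, for $l\le k$,

$$E_lv=c(w_l-w_{l-1}/\alpha),\qquad T'_lv=c\big((1+1/\alpha)w_l-w_{l-1}/\alpha\big). \tag{21}$$

We work in an eigenbasis of $cAA^T$, one eigenvalue $b$ at a time. For $x,y\ge0$, define

$$\pi_{x,y}(\xi)=x(\xi-1)(\xi-1/\alpha)+\xi\Big(\xi-\frac1{1+y}\Big).$$

Suppose that $\alpha-1<y$ and $(\alpha-1)x<1$. Then $\pi_{x,y}(\pm1/\alpha)>0$, and the product of the roots is $x/(\alpha(1+x))\in[0,\alpha^{-2})$. Hence both roots have modulus below $1/\alpha$. On a compact set of such parameters, the $j$th power of the companion matrix has norm at most $C\eta^j$ for a common $\eta<1/\alpha$.

*Part 1.* Here $R_lv=T_lv$ for $l<k$. Substitute (20) into (19). This gives a second-order recurrence for $u_l$, $l<k$, with characteristic polynomial $\pi_{b,c}$. Its forcing is $d$ at $l=0$ and $R'_{l-1}v/(1+c)$ afterward. The root condition holds for all $b\in[0,c\sigma_+^2]$. This bounds $u_l$, and the other bounds follow from (18)–(20).

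*Part 2.* Here $R'_lv=T'_lv$ for $l<k$. Substituting (21) into (19) gives a recurrence for $w_{l+1}$ with polynomial $\pi_{c,b}$ and forcing

$$(AR_lv+d\,\mathbf 1_{l=0})/(1+b).$$

For $b\in[c\sigma_-^2,c\sigma_+^2]$, the root condition follows from (8). Moreover, $\|R_lv\|\le\alpha^{k-l}\tau_k\|v\|$ and $\eta\alpha<1$. These coordinates therefore contribute at most $C(\eta^k\|d\|+\tau_k\|v\|)$.

For $b=0$, the roots are $1$ and $c/(\alpha(1+c))$, and the only forcing is $D_\perp v$ at $l=0$. These coordinates contribute at most $C\|D_\perp v\|$. Apply (21).

*Part 3.* By (20), (21), and the definitions of $U$ and $W$, for $l<k$,

$$\begin{aligned}u_l&=d-b(u_l-u_{l-1}/\alpha)-c(w_l-w_{l-1}/\alpha),\\ w_{l+1}&=d-b(u_l-u_{l-1}/\alpha)-c(w_{l+1}-w_l/\alpha).\end{aligned}$$

This is an affine recurrence for $(u_{l-1},w_l,w_{l-1})$, started at zero. A nonzero eigenvalue $\xi$ of its linear part satisfies

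$$\xi(1+b\psi)(1+c\psi)=bc\psi^2,\qquad \psi=1-\frac1{\alpha\xi}.$$

If $|\xi|\ge1$, then $\operatorname{Re}\psi>0$. Hence $|1+b\psi|>|b\psi|$ and $|1+c\psi|>|c\psi|$, which contradicts the equation. The spectral radius is thus below one, uniformly for $b\in[0,c\sigma_+^2]$. The solution is bounded by $C\|d\|$, and the claim follows from (18), (20), and (21). ∎

*Proof of Theorem 2:* Fix $N$, and put

$$\bar W=D-\mathcal A(\bar Z)-\bar E,\quad \bar J=J_{\gamma_N}(\bar Z,\bar E),\quad S=\sum_{k\le N}\theta_ka_k,\quad S'=\sum_{k\le N}\theta'_ka'_k .$$

Proposition 1, part 3, gives $\mu_0\|D\|_F^2\le C\bar J$. Together with (9) and $\alpha\eta^2<1$, this shows that

$$\varepsilon_k=\theta_k\nu_k(\bar Z)+\theta'_k\nu'_k(\bar E)+\mu_k\|\bar W\|_F^2+\mu_k\eta^{2k}\|D\|_F^2$$

satisfies $\sum_{k\le N}\varepsilon_k\le C\bar J$.

*Step 1: Bounding $S$ by $S'$.* Let $m_0$ be the least delay allowed in Lemma 2. Let $v$ be pure and annihilated by $X_{l+1}$ for all $l\le k-m_0$. Apply Lemma 4, part 1, at time $\max(k-m_0+1,0)$.

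For the remaining steps, put $\omega_l=\|Z_lv\|+\|P_lv\|+\|W_lv\|$. Equations (18) and (19), with $\|R_lv\|\le\|T_lv\|$, give $\omega_{l+1}\le C(\omega_l+\|R'_lv\|)$. Since there are fewer than $m_0$ such steps,

$$\|T_kv\|\le C\Big(\eta^k\|Dv\|+\sum_{l<k}\eta^{k-l}\|R'_lv\|\Big).$$

These vectors span a subspace of codimension at most $s\sum_{l\le k-m_0}a_l$. Sum over a pure orthonormal basis and use Minkowski's inequality and (10):

$$a_k\le s\sum_{l\le k-m_0}a_l+\frac C{\tau_k^2}\Big(\eta^k\|D\|_F+\sum_{l<k}\eta^{k-l}\|R'_l\|_F\Big)^2 .$$

Since $\eta\sqrt\alpha<1$, Lemma 2 and Young's convolution inequality give

$$S\le C^{(1)}(\bar J+S'). \tag{22}$$

*Step 2: Bounding $S'$ by a small multiple of $S$.* Let $I_k$ be the set of columns that are nonzero in some $Y_l$ with $l\le k$. Put

$$h_k=\sum_{j\notin I_k}\min\big(1,\|(T'_k)_{:,j}\|^2/\tau_k'^2\big).$$

Each column of $I_{k+1}\setminus I_k$ contributes one to $h_k$. Hence $a'_k\le|I_k|+h_k\le\sum_{l\le k}h_l$. By (9) for $g$,

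$$S'\le C\sum_{k\le N}\theta'_kh_k. \tag{23}$$

Fix $k$. Let $\Sigma$ be the coordinate projector onto the columns $j\notin I_k$ with $\|\bar E_{:,j}\|\le\tau'_k$. Then

$$\theta'_kh_k\le\varepsilon_k+\mu_k\|T'_k\Sigma\|_F^2,\qquad \mu_k\|\bar E\Sigma\|_F^2\le\varepsilon_k .$$

Take a second delay $m\ge1$, to be chosen below. Within the range of $\Sigma$, impose the groupwise orthogonality conditions used for (14), with this $m$. Let $\Pi$ project onto the resulting subspace. The ranges of $\Pi$ and $\Sigma-\Pi$ have pure orthonormal bases, and

$$\operatorname{rank}(\Sigma-\Pi)\le s\sum_{l\le k-m}a_l+s\nu_k(\bar Z),\qquad \mu_k\|\bar Z\Pi\|_F^2\le\varepsilon_k .$$

For pure $v$ in the range of $\Pi$, apply Lemma 4, part 3, at time $\max(k-m+1,0)$. In each later step before $k$, we have $Y_{l+1}v=0$ and $\|X_{l+1}v\|\le\|T_lv\|$. The updates (4)–(6) are linear with bounded coefficients. Therefore $\|T'_kv\|\le C_m\|Dv\|$. Using $D=\mathcal A(\bar Z)+\bar E+\bar W$, we obtain

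$$\mu_k\|T'_k\Pi\|_F^2\le C_m\varepsilon_k .$$

On the range of $\Sigma-\Pi$, use Lemma 4, part 2, and $\|D_\perp\Sigma\|_F\le\|\bar E\Sigma\|_F+\|\bar W\|_F$. This gives

$$\mu_k\|T'_k(\Sigma-\Pi)\|_F^2\le C\theta_k\sum_{l\le k-m}a_l+C\varepsilon_k ,$$

where $C$ does not depend on $m$. Sum over $k$, and use (9) and (23):

$$S'\le C^{(2)}\beta^{-m}S+C_m\bar J. \tag{24}$$

Neither $C^{(1)}$ nor $C^{(2)}$ depends on $m$. Choose $m$ with $C^{(1)}C^{(2)}\beta^{-m}\le1/2$. Then (22) and (24) give $S+S'\le C\bar J$.

*Step 3: The objective.* By (19),

$$\|U_k\|_F\le\|W_k\|_F+\sigma_+\|R_k\|_F,\qquad \|W_{k+1}\|_F\le\frac{\|U_k\|_F+\|R'_k\|_F}{1+c}.$$

Since $\sqrt\alpha<1+c$, Young's inequality, Proposition 2, and (18) yield

$$\sum_{k\le N+1}\mu_k\big(\|W_k\|_F^2+\|P_k\|_F^2+\|P'_k\|_F^2\big)\le C\big(\mu_0\|D\|_F^2+S+S'\big)\le C\bar J. \tag{25}$$

Also $\mathcal L_0=\gamma_0\|D\|_F^2/2\le C\bar J$. Lemma 1 therefore gives $\mathcal L_{N+1}\le C\bar J$. Completing the squares shows that

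$$F(X_{N+1})+G(Y_{N+1})\le\mathcal L_{N+1}+\tfrac{\mu_{N+1}}2\big(\|P_{N+1}\|_F^2+\|P'_{N+1}\|_F^2\big)\le C\bar J .$$

The residual of $(X_{N+1},Y_{N+1})$ equals

$$W_{N+1}+\mathcal A(\alpha P_{N+1}-P_N)+\alpha P'_{N+1}-P'_N ,$$

so (25) bounds the quadratic term as well. This proves (12).

If $\bar W=0$, then $\bar J$ does not depend on $N$. Hence $R_k,R'_k,P_k,P'_k,W_k$ are all $O(\alpha^{-k/2})$. The increments of $Z_k$ and $E_k$ are $\alpha P_{k+1}-R_k$ and $\alpha P'_{k+1}-R'_k$. Together with (6), this gives convergence of $(X_k,Y_k)$ to a feasible pair at the stated rate. Lower semicontinuity completes the proof. ∎

### D. Worst-Case Examples

*Proof of Theorem 3:*

*Part 1.* Choose $h$ with $\tau(h)=x$. For $0\le i<L$, put $h_i=4^{-i}h$ and $Z^\circ_i=\epsilon2^ix$, where $\epsilon\in(0,1]$. Take one column of data, with $A=\operatorname{diag}(\sqrt{h_i})$ and $D=AZ^\circ$. Then

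$$\|\mathcal M_kZ^\circ\|^2=\epsilon^2hx^2\sum_i\frac{h_i}{(\mu_k+h_i)^2}\le3\epsilon^2hx^2\min\Big(\frac1{\mu_k},\frac h{\mu_k^2}\Big)\le3\epsilon^2\tau_k^2 .$$

The last inequality uses the two monotonicity properties in Proposition 1, for $\mu_k\le h$ and $\mu_k\ge h$, respectively.

Take $\epsilon=\epsilon(\alpha)$ small. Lemma 3 with $m=1$ then shows inductively that $\|T_k\|<\tau_k$, so every $X_k$ vanishes. Finally,

$$J(0)=L\epsilon^2hx^2/2\ge L\epsilon^2f(x)/2,\qquad J(Z^\circ)\le f(2^Lx).$$

*A scalar identity.* For parts 2 and 3, consider a coordinate with curvature $h$ and least-squares value $z>0$. Put $b_k=h/\mu_k$. For $k\ge1$,

$$T_k=Z_k+b_k(z-Z_k),\qquad Z_{k+1}=\frac{Z_k-R_k+b_kz}{1+b_k}.$$

As long as $X_1=\dots=X_k=0$, it follows that $Z_k=z\prod_{l<k}b_l/(1+b_l)$.

*Part 2.* Take $h=1$, $z=12\tau(\alpha)$, and $\mu_0=\alpha^{-j}$ with $j\ge1$. While $X$ vanishes, $z-Z_k\le z/((\alpha-1)b_k)$. Thus, for $1\le k\le j$,

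$$0<T_k\le\frac{\alpha z}{\alpha-1}<\sqrt\alpha\,\tau(\alpha)\le\tau_k .$$

Hence $X_1=\dots=X_{j+1}=0$, and $Z_{j+1}=Z_j/2\ge z/4=3\tau(\alpha)$. Afterward, $Z_{k+1}\ge\min(Z_k-\tau_k,z)$ and $\sum_{k>j}\tau_k\le2\tau(\alpha)$.

The iterates converge, because $\sum_k\tau_k$ and $\sum_kb_k$ are finite. Their limit is at least $\tau(\alpha)$. Therefore $J(X_\infty)\ge f(\tau(\alpha))\ge\alpha\tau(\alpha)^2/2$, whereas $J(0)=72\tau(\alpha)^2$.

*Part 3.* Take $A=\operatorname{diag}(1,1/\kappa)$, $Z^\circ=(0,z)^T$ with $z=\kappa^2\tau(1)/(2+\alpha)$, and $D=AZ^\circ$. Let $\mu_0\ge1$. The first coordinate stays zero. While $X$ vanishes, the second coordinate satisfies

$$0\le T_k\le(1+\alpha)b_kz<\tau(1)/\mu_k\le\tau_k .$$

So all $X_k$ vanish. Zero is a local minimizer because $p<1$, and

$$J(0)/J(Z^\circ)=z^{2-p}/(2\kappa^2)=\Omega(\kappa^{2(1-p)}).$$

*Part 4.* Observe only the diagonal of $D=I_s$. Every iterate is a multiple of $I_s$, so

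$$J(X_k)\ge s\min_x\{|x|^p+(x-1)^2/2\}.$$

The all-ones matrix has objective $s^p$.

*Part 5.* Let $D$ be a row of $n$ ones and let $A=\sigma=\epsilon/\sqrt n$, where $\epsilon\in(0,1]$. Take $\tau_0\ge1$. Each entry of $R'_l$ has modulus at most $\tau_l$.

While $X$ vanishes, Lemma 4, part 1, with $\sigma_+=1$ bounds each entry of $U_{k-1}$ and $W_k$ by $C\tau_k$. By (20), $\|T_k\|\le C\epsilon\tau_k$. For a small fixed $\epsilon$, all $X_k$ therefore vanish.

Then $Z_k,W_k,P'_k\to0$, so $Y_k\to D$ and the limit has value $n$. The feasible pair $(D/\sigma,0)$ has value $(n/\epsilon)^p$. The ratio is $\epsilon^pn^{1-p}=\Omega(\sigma^{-2(1-p)})$. ∎

*Proof of Corollary 1:* Suppose that statement 2 holds. Since $\tau_0\to\infty$ as $\mu_0\to0$, Theorem 1 eventually applies to each fixed $\bar Z$. This gives statement 1.

Conversely, statement 1 and Theorem 3, part 1, imply $f(x)/f(2^Lx)\le C/L$ for all $x$ and $L$. Fix $L$ with $C/L\le1/2$. Iterating $f(2^{-L}x)\le f(x)/2$ and using monotonicity gives (7) with $p=1/L$ and $K=2$. ∎
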